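# Partial Counterfactual Identification with Intrinsic Curvature: A Uniqueness Theorem and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The counterfactual value of a continuous outcome, given its factual value, is point identified if treatment preserves ranks and is unconstrained if nothing is assumed. Melnychuk, Frauen and Feuerriegel proposed to bridge these extremes by bounding the curvature of the level sets of the structural functions. Their curvature depends on the coordinates of the latent noise, and they left sharp bounds open. In this paper, we classify the coordinate-free assumptions of this kind and solve all of them. Three factual and three counterfactual level sets cut four cells out of the latent space. We prove that, for models of full support, every closed constraint on the probabilities of such cells that survives the merging of adjacent cells is an upper and a lower bound on one *intrinsic curvature*. No smoothness or functional form is assumed. For every such bound, we find the exact identified set of the counterfactual distribution and give sharp closed-form bounds on its quantiles and mean. The bounds hold for noise of any dimension. They are informative whenever the assumption excludes anything at all, and they range from the whole support to the single rank-preserving prediction.

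## 1 Introduction

A patient recovered in nine days without a drug. How long would the same patient have needed with it? A randomized trial gives the distribution of the outcome under each treatment, but not the way in which the two outcomes are paired. Every answer therefore rests on an assumption about the structural causal model (SCM).

The standard assumption is that the outcome increases in one scalar noise variable [2], which forces treatment to preserve ranks. Melnychuk, Frauen and Feuerriegel [1] argued that real outcomes have many latent causes and asked for a sensitivity model that allows for them. Their Curvature Sensitivity Model (CSM) bounds the Euclidean curvature of the level sets of the structural functions by a number $\kappa$.

Three difficulties remain in [1]. (i) Sharp bounds are left as an intractable variational problem. (ii) The value of $\kappa$ depends on how the unobserved noise is parametrized. (iii) Even $\kappa=0$ does not give point identification. Behind these lies a more basic question: which assumptions on level sets are available at all, and what exactly does each of them identify?

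In this paper, we answer this question for **local assumptions**. Like a curvature bound, these are the same everywhere and can be checked on arbitrarily thin pieces. Unlike the CSM, they refer only to the probabilities of regions between level sets.

Our **main contributions** are as follows:

1. We prove that every local assumption is a bound on one intrinsic curvature (Theorems 1 and 2). We call the resulting family the *Intrinsic Curvature Sensitivity Model* (ICSM).
2. We determine the exact identified set of the counterfactual distribution under every ICSM (Theorem 3), with sharp bounds in closed form (Corollary 1).
3. We extend the sharp results to joint distributions, ordinal outcomes and hidden confounding.

## 2 Related Work

**(1) Point counterfactual identification** follows from rank preservation [2, 3], from a parametric copula [8], or from a rule that selects one coupling [9]. Varying the parameter of a copula does not in general give valid bounds (Example 3).

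**(2) Partial counterfactual identification.** Without assumptions, sharp bounds are known for population queries such as the distribution of treatment effects [4]. They can be tightened by limiting the share of units that violate rank preservation [6] or, for ordinal outcomes, by positive dependence [7]. For queries that condition on a continuous factual outcome, the closest works are [1] and Frandsen and Lefgren [5]. The former states a closed form only at $\kappa=0$. The latter assumes mutual stochastic increasingness, a single assumption of fixed strength. Its truncation bounds coincide with one member of our family.

**(3) Local dependence.** The differential expression for our curvature is known. Up to a factor of two, it is the *relative local dependence* of Sukeda and Sei [11], which normalizes the local dependence function of [10]. They show that it is invariant under marginal transformations and constant for the Frank copula [12]. The same constant-curvature equation governs Mallows permutations [13], where Starr and Walters [14] used a partition into four rectangles. In geometry, the expression is the curvature of two foliations with an area form [15]. The idea of expressing a curvature bound through finite configurations comes from Alexandrov's comparison geometry.

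**Research gap.** We know of no earlier classification of local assumptions, and of no identification result under bounds on this curvature.

## 3 Partial Counterfactual Identification under Local Assumptions

### 3.1 Preliminaries

**SCMs.** The treatment is $A\in\{0,1\}$ and the outcome is $Y=f_Y(A,U)$. The noise $U$ is independent of $A$ and may have any dimension and distribution. Write $Y_a=f_Y(a,U)$. The data identify the CDF $F_a$ of $Y_a$. We assume that $F_a$ is continuous, has a finite mean, and increases strictly on its support, an interval with endpoints $-\infty\le l_a<u_a\le\infty$.

**Ranks.** Fix the factual treatment $a'$ and the counterfactual treatment $a\ne a'$. The ranks $X=F_{a'}(Y_{a'})$ and $Z=F_a(Y_a)$ are uniform. Let $\mu$ be their joint law and $C$ its CDF, the copula. Every copula arises with two-dimensional uniform noise: take $X=U_1$, and let $Z$ be the conditional $U_2$-quantile given $X$.

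An SCM has *full support* if $\mu$ charges every nondegenerate rectangle. It is *regular* if $\mu$ has a positive continuous density $c$ on $(0,1)^2$ whose horizontal and vertical sections all integrate to one. Regularity gives meaning to conditioning on a single factual value.

**Task: counterfactual inference.** Let $p=F_{a'}(y')\in(0,1)$ be the rank of the evidence $y'$. In a regular SCM, let $q$ be the quantile function of the density $c(p,\cdot)$. The counterfactual distribution $\mathbb P(Y_a\mid a',y')$ has quantile function $F_a^{-1}\circ q$. Its mean is the query of [1],
$$Q_{a'\to a}(y')=\mathbb E(Y_a\mid a',y')=\int_0^1F_a^{-1}(q(t))\,dt .$$

### 3.2 Local Assumptions on Level Sets

A measure-preserving change of the noise alters no counterfactual, but it can bend the level sets at will (Example 1). It does preserve the probabilities of the cells between level sets. A single row or column of cells carries no information, since the levels can be chosen to give it any probabilities. The smallest informative configuration has four cells.

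**Definition 1 (Four-cell tables).** A *table* is a $2\times2$ matrix $T=(m_{ij})$ with positive entries of sum at most one. The *tables of an SCM* of full support are
$$m_{ij}=\mu\big([x_i,x_{i+1}]\times[z_j,z_{j+1}]\big),$$
for all $x_1<x_2<x_3$ and $z_1<z_2<z_3$ in $[0,1]$.

Rows are bins of the factual outcome, and columns are bins of the counterfactual outcome. Tables are not normalized. We write $(r_1;r_2)$ for the table with rows $r_1,r_2$.

**Definition 2 (Local assumption).** A *local assumption* is a set $S$ of tables with two properties.

- **Closedness.** A table that is a limit of tables in $S$ belongs to $S$.
- **Merging.** If $(r_1;r_2)$ and $(r_2;r_3)$ belong to $S$, and the three rows have total mass at most one, then $(r_1+r_2;r_3)$ and $(r_1;r_2+r_3)$ belong to $S$.

An SCM of full support *satisfies* $S$ if all of its tables belong to $S$.

Merging says that an assumption verified on fine bins of the factual outcome also holds on coarse bins. The definition requires no symmetry, convexity or monotonicity of $S$.

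## 4 Intrinsic Curvature Sensitivity Model

For real $s$ and $\theta$, put $\langle s\rangle_\theta=\int_0^se^{-\theta v}\,dv$. For a table $T$, define the deformed log odds ratio
$$D_\theta(T)=\log\frac{\langle m_{11}\rangle_\theta\,\langle m_{22}\rangle_\theta}{\langle m_{12}\rangle_{-\theta}\,\langle m_{21}\rangle_{-\theta}} .\tag{1}$$
It decreases strictly in $\theta$ from $+\infty$ to $-\infty$. We call its unique root the **intrinsic curvature** $\Theta(T)$.

**Assumption $I$.** *Let $I\subseteq\mathbb R$ be a nonempty closed interval with endpoints $\theta_-\le\theta_+$, possibly infinite. The SCM has full support, and $\Theta(T)\in I$ for each of its tables $T$.*

We denote this class of SCMs by $\mathrm{ICSM}(I)$. Our first main result is that there is no other local model.

**Theorem 1 (Uniqueness).** *Let $S$ be a local assumption satisfied by at least one SCM of full support. There is a unique nonempty closed interval $I$ such that an SCM of full support satisfies $S$ if and only if it belongs to $\mathrm{ICSM}(I)$. Conversely, every $\mathrm{ICSM}(I)$ is defined by a local assumption.*

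All proofs are in Appendix B. The main step shows that one admissible SCM, however rough, contains very thin tables of every intermediate curvature, with any prescribed small first row. Merging these produces all tables of that curvature.

The next result explains the word "curvature".

**Theorem 2 (Comparison).** *A regular SCM belongs to $\mathrm{ICSM}(I)$ if and only if every nondegenerate rectangle $R=[x,x']\times[z,z']\subset(0,1)^2$ satisfies*
$$2\theta_-\,\mu(R)\le\log\frac{c(x,z)\,c(x',z')}{c(x,z')\,c(x',z)}\le2\theta_+\,\mu(R).\tag{2}$$
*If $c$ is of class $C^2$, this holds if and only if*
$$\mathcal K:=\frac{\partial_x\partial_z\log c}{2c}\in I\quad\text{everywhere.}$$

The value of $\mathcal K$ is unchanged if $c$ is replaced by the joint density of the outcomes on any smooth increasing scale [11]. The model of constant curvature $\theta$ is the Frank copula $C_\theta$, given by $\langle C_\theta(x,z)\rangle_\theta=\langle x\rangle_\theta\langle z\rangle_\theta/\langle1\rangle_\theta$ [11, 13].

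**Interpretation of $\theta$.** Zero curvature is independence of the potential outcomes. Nonnegative curvature is total positivity of order two. For two linear indices of Gaussian noise, in any dimension, whose normals form an acute angle $\varphi$, the least curvature is $\pi\cot\varphi$ (Example 2). Thus a large lower bound says that the two families of level sets are nearly parallel. Eq. (7) below gives a reading in terms of rank changes.

## 5 Sharp Bounds

Our second main result describes every counterfactual distribution that is compatible with the data and the model.

**Theorem 3 (Exact identified set).** *Fix $F_0$, $F_1$, $p$ and $I$. A function $q$ on $(0,1)$ is the counterfactual rank quantile function of a regular SCM in $\mathrm{ICSM}(I)$ with these marginals if and only if*
$$q(t)=\int_0^t\Big(\frac1{\alpha(s)}+\frac1{\beta(s)}\Big)ds\tag{3}$$
*for positive continuous functions $\alpha,\beta$ on $(0,1)$ such that*

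1. $\int_0^1 ds/\alpha(s)=p$ *and* $\int_0^1ds/\beta(s)=1-p$*;*
2. *all difference quotients of $\alpha$ and of $-\beta$ lie in $I$.*

*Every such $q$ is attained with two-dimensional noise.*

The extremes of this set are explicit. For $0<t<1$, let
$$\Lambda_{\theta,m}(t)=\frac1\theta\log\big(1-t+te^{\theta m}\big),$$
with the limiting values $\Lambda_{0,m}(t)=mt$, $\Lambda_{-\infty,m}=0$ and $\Lambda_{+\infty,m}=m$. Put
$$\underline q=\Lambda_{\theta_-,\,p}+\Lambda_{-\theta_+,\,1-p},\qquad \overline q=\Lambda_{\theta_+,\,p}+\Lambda_{-\theta_-,\,1-p}.\tag{4}$$

**Corollary 1 (Sharp bounds in closed form).** *Every regular SCM in $\mathrm{ICSM}(I)$ has $\underline q\le q\le\overline q$. Hence*
$$\int_0^1F_a^{-1}(\underline q(t))\,dt\ \le\ Q_{a'\to a}(y')\ \le\ \int_0^1F_a^{-1}(\overline q(t))\,dt.\tag{5}$$
*The bounds on $q$ and on $Q_{a'\to a}(y')$ are sharp, and they are attained if $I$ is bounded. Every value strictly between the two ends of (5) is attained. If $I\ne\mathbb R$, both ends are finite and lie in $(l_a,u_a)$.*

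These results have several implications.

**(1) Every restriction is informative.** A satisfiable local assumption either holds for all SCMs of full support, or gives informative bounds at every $y'$. This includes unbounded outcomes.

**(2) One parameter spans the whole range.** By Corollary 2 below, rank preservation is a limit of $\mathrm{ICSM}(I)$ exactly when $\theta_+=\infty$. The nontrivial local relaxations of rank preservation are therefore the models $I=[\theta,\infty)$. For them, (5) becomes
$$\frac{\int_0^pF_a^{-1}(z)\,e^{\theta z}\,dz}{\int_0^pe^{\theta z}\,dz}\ \le\ Q_{a'\to a}(y')\ \le\ \frac{\int_p^1F_a^{-1}(z)\,e^{-\theta z}\,dz}{\int_p^1e^{-\theta z}\,dz},\tag{6}$$
because $\Lambda_{\theta,m}$ is the quantile function of the density proportional to $e^{\theta z}$ on $[0,m]$. As $\theta\to-\infty$, the interval fills the support. At $\theta=0$, its ends are the truncated means of [5]. As $\theta\to\infty$, it shrinks to the rank-preserving prediction $F_a^{-1}(F_{a'}(y'))$.

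**(3) The parameter limits individual rank changes.** For $I=[\theta,\infty)$ with $\theta>0$, Eq. (4) gives $p+\theta^{-1}\log t\le q(t)\le p-\theta^{-1}\log(1-t)$. Hence, for every factual outcome and every $s>0$,
$$\mathbb P(Z<p-s\mid X=p)\le e^{-\theta s},\qquad \mathbb P(Z>p+s\mid X=p)\le e^{-\theta s}.\tag{7}$$

**(4) The latent dimension is irrelevant.** The bounds are valid for all noise spaces and already sharp in dimension two. They remain sharp if the copula density must be infinitely differentiable (Appendix B.4).

**Joint distributions.** Let $C_{-\infty}$ and $C_{+\infty}$ denote the lower and upper Fréchet bounds, which are the limits of the Frank family.

**Corollary 2.** *In $\mathrm{ICSM}(I)$, the sharp bounds on the copula are $C_{\theta_-}\le C\le C_{\theta_+}$. For outcomes of finite variance, the same two copulas give the sharp bounds on $\mathrm{Var}(Y_1-Y_0)$.*

For a one-sided bound, we also obtain the positive part of the identified set of the whole joint law at any finite resolution. This covers ordinal outcomes obtained by binning.

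**Theorem 4 (Ordinal outcomes).** *Fix finite partitions of the ranges of $X$ and $Z$ into intervals. A positive matrix with the corresponding row and column sums is the matrix of cell probabilities of an SCM in $\mathrm{ICSM}([\theta,\infty))$ if and only if $D_\theta\ge0$ for each block formed by two adjacent rows and two adjacent columns.*

**Hidden confounding.** Combining a curvature bound with the marginal sensitivity model [16] was proposed as future work in [1]. For the ICSM, the combination has a closed form.

**Corollary 3.** *Allow $U$ to depend on $A$, and let $F_a$ be the CDF of $Y$ given $A=a$. Suppose that the law of $Y_a$ given $A=a'$ has a density between $1/\Gamma$ and $\Gamma$ with respect to $F_a$. Suppose also that the copula of the potential outcomes given $A=a'$ is regular and satisfies Assumption $I$. The sharp bounds are then (5), with $\underline q$ and $\overline q$ replaced by*
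$$\max\{\underline q/\Gamma,\ 1-\Gamma(1-\underline q)\}\qquad\text{and}\qquad\min\{\Gamma\overline q,\ 1-(1-\overline q)/\Gamma\}.$$

## 6 Discussion

**Limitations.** Theorem 1 classifies assumptions in the sense of Definition 2. It does not cover constraints that vary with location or involve more than four cells. It concerns SCMs of full support, so exact rank preservation appears only as a limit. The ICSM is a different assumption from the Euclidean CSM: we do not compute bounds for the latter, and our proofs use no result of [1]. Finally, the interval $I$ cannot be learned from the two marginals and must be chosen on substantive grounds.

**Conclusion.** Among local, coordinate-free assumptions, bounding a curvature is the only option, and the curvature is determined. The resulting identification problem has an explicit solution. Its bounds on the counterfactual mean are weighted averages of observed quantiles and can be evaluated without fitting a generative model.

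## Appendix A: Examples

**Example 1 (Euclidean curvature depends on coordinates).** Let $Y_0=U_1$ and $Y_1=U_2$, with uniform noise on the square. All level sets are straight. Inside a small disc, rotate each concentric circle by an angle that depends smoothly on its radius and vanishes near the boundary. Composing both structural functions with this area-preserving map changes no counterfactual. The Euclidean curvature becomes arbitrarily large as the same twist is scaled down. The intrinsic curvature stays zero.

**Example 2 (Gaussian indices).** Let $U$ be standard normal in $\mathbb R^d$ and $Y_a=g_a(w_a^\top U)$, with strictly increasing $g_a$ and unit vectors $w_a$. Suppose that $\rho=w_0^\top w_1=\cos\varphi\in(0,1)$. The joint density $n$ of the two indices has $\partial_1\partial_2\log n=\rho/(1-\rho^2)$ and maximum $1/(2\pi\sqrt{1-\rho^2})$. Hence $\min\mathcal K=\pi\cot\varphi$.

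**Example 3 (A parametric sweep is not a bound).** Let both outcomes be standard normal and $y'=0$. Every Frank copula and every Gaussian copula gives $Q_{a'\to a}(0)=0$, by symmetry. Yet the sharp bounds for $I=[0,\infty)$ are $\pm\sqrt{2/\pi}$. The extreme models have different curvatures on the two sides of the factual level set.

## Appendix B: Proofs

The following facts are immediate from (1). The function $\Theta$ is continuous and is unchanged by transposition. It changes sign when the rows or the columns are exchanged, so reflecting $X$ or $Z$ negates all curvatures. For fixed row and column sums, it increases strictly with $m_{11}$.

### B.1 Proof of Theorem 1

Let $P_i=(k_i,g_i)$, $i=1,2,3$, be points of the plane that increase strictly in both coordinates. Let $T(P_1,P_2,P_3)$ be the table whose $i$-th row is $(g_{i+1}-g_i,\ k_{i+1}-k_i)$. Define the *straightening map*
$$\Psi_\theta(k,g)=\big(\langle k\rangle_\theta,\ \langle g\rangle_{-\theta}\big).$$

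**Lemma 1 (Straightening).** *Let $s_i$ be the slope from $\Psi_\theta(P_i)$ to $\Psi_\theta(P_{i+1})$. Then $D_\theta(T(P_1,P_2,P_3))=\log(s_1/s_2)$. In particular, the curvature is greater than, equal to, or less than $\theta$ according as $\Psi_\theta(P_2)$ lies above, on, or below the chord joining the other two images.*

*Proof.* We have $\langle s+v\rangle_\theta-\langle s\rangle_\theta=e^{-\theta s}\langle v\rangle_\theta$ and $\langle s\rangle_\theta-\langle s-v\rangle_\theta=e^{-\theta s}\langle v\rangle_{-\theta}$. Therefore
$$s_1=e^{\theta(g_2+k_2)}\frac{\langle m_{11}\rangle_\theta}{\langle m_{12}\rangle_{-\theta}},\qquad s_2=e^{\theta(g_2+k_2)}\frac{\langle m_{21}\rangle_{-\theta}}{\langle m_{22}\rangle_\theta}.\qquad\square$$

The cumulative sums of a positive matrix with two columns form a sequence of such points. By Lemma 1, all its adjacent blocks have curvature at least $\theta$ exactly when the straightened polygon is concave. They have curvature at most $\theta$ exactly when it is convex. Merging two rows deletes a vertex, which preserves both properties. Hence $\{T:\Theta(T)\in I\}$ is a local assumption, which proves the converse part of the theorem.

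For the direct part, fix a local assumption $S$ and let $L_\theta=\{T:\Theta(T)=\theta\}$. A *$\theta$-line* is the preimage under $\Psi_\theta$ of a line of positive slope. Since $\Psi_\theta$ is a homeomorphism onto an open product of intervals, any two increasing points are joined by a unique $\theta$-line, which extends beyond them.

Call $\theta$ *reachable* if there is $\rho>0$ with the following property: for all $b\in(0,\rho]^2$ and $\varepsilon>0$, the set $S\cap L_\theta$ contains a table with first row $b$ and a second row of mass less than $\varepsilon$.

**Lemma 2 (Continuation).** *If $\theta$ is reachable, then $L_\theta\subseteq S$.*

*Proof.* Let $T\in L_\theta$ have mass $m$. Its three points lie on a $\theta$-line starting at the origin, which we parametrize by $s=k+g\in[0,m]$. Write $T(s_1,s_2,s_3)$ for the table of three points on this line.

A table in $L_\theta$ is determined by its first row and the mass of its second row, because $D_\theta$ is strictly monotone in the way that mass is split. Reachability therefore has the following consequence. Whenever $0<s_2-s_1\le\rho$ and $s_2<m$, there are $s>s_2$ arbitrarily close to $s_2$ with $T(s_1,s_2,s)\in S$.

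Fix $s_1<s_2<s_3$ with both gaps at most $\rho$. Let $s^*$ be the supremum of the nonempty set $\{s\in(s_2,s_3]:T(s_1,s_2,s)\in S\}$. By closedness, $T(s_1,s_2,s^*)\in S$. If $s^*<s_3$, there is $s\in(s^*,s_3]$ with $T(s_2,s^*,s)\in S$. Merging gives $T(s_1,s_2,s)\in S$, a contradiction. So $T(s_1,s_2,s_3)\in S$.

Now subdivide $[0,m]$ with gaps at most $\rho$, including the middle point of $T$. All consecutive triples give tables in $S$. By merging, this remains true when an interior point is deleted. Deleting all added points gives $T\in S$. $\square$

**Lemma 3 (Thin tables of prescribed shape).** *Let an SCM of full support satisfy $S$ and have tables $T^-,T^+$ with $\Theta(T^-)<\theta<\Theta(T^+)$. Then $\theta$ is reachable.*

*Proof.* Let $T^-$ have boundaries $x_1<x_2<x_3$ and $z_1<z_2<z_3$. By continuity, we may assume $z_1>0$.

*Step 1: making the second row thin.* Put $g(x)=\mu([x_1,x]\times[z_1,z_2])$ and $k(x)=\mu([x_1,x]\times[z_2,z_3])$. By Lemma 1, the continuous curve $x\mapsto\Psi_\theta(k(x),g(x))$, $x\in[x_1,x_3]$, passes below its chord. Let $s$ be the slope of the chord, and let $x^*\in(x_1,x_3)$ be a point where the curve is farthest below it.

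The slope from $x_1$ to $x^*$ equals $se^{-\gamma}$ for some $\gamma>0$. The slope from $x^*$ to any later point is at least $s$. Let $T_h$ be the table with rows $[x_1,x^*]$ and $[x^*,x^*+h]$ and the original columns. Then
$$D_\theta(T_h)\le-\gamma\qquad\text{for all }0<h\le x_3-x^*.$$

*Step 2: prescribing the first row.* Put
$$G(z)=\mu([x_1,x^*]\times[z_1,z]),\qquad K_h(z)=\mu([x^*,x^*+h]\times[z_1,z]),$$
where masses are counted negatively for $z<z_1$. Normalize the straightened coordinates:
$$\eta(z)=\frac{\langle G(z)\rangle_{-\theta}}{\langle G(z_3)\rangle_{-\theta}},\qquad \xi_h(z)=\frac{\langle K_h(z)\rangle_\theta}{\langle K_h(z_3)\rangle_\theta}.$$
Both functions are continuous and strictly increasing, equal to $0$ at $z_1$ and to $1$ at $z_3$. The function $\eta$ does not depend on $h$. Rescaling the axes does not change ratios of slopes, so Lemma 1 applied to the transpose of $T_h$ gives
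$$\frac{\xi_h(z_2)}{1-\xi_h(z_2)}\ge e^\gamma\,\frac{\eta(z_2)}{1-\eta(z_2)}.$$
Hence $\xi_h(z_2)-\eta(z_2)\ge\delta$ for some $\delta>0$ independent of $h$.

Choose $z_0\in(0,z_1)$ with $\eta(z_0)>-\delta$. Let $z^*$ be the leftmost maximizer of $\xi_h-\eta$ on $[z_0,z_3]$. On $[z_0,z_1]$ we have $\xi_h-\eta<\delta$, so $z^*>z_1$. Since $\xi_h\le1$, we also have $\eta(z^*)\le1-\delta$. Thus $G(z^*)-G(z_0)$ and $G(z_3)-G(z^*)$ are both at least some $\rho>0$ independent of $h$.

Given $b\in(0,\rho]^2$, choose $z'<z^*<z''$ in $[z_0,z_3]$ with $G(z^*)-G(z')=b_1$ and $G(z'')-G(z^*)=b_2$. By the choice of $z^*$, the slope $\Delta\eta/\Delta\xi_h$ is less than $1$ on $[z',z^*]$ and at least $1$ on $[z^*,z'']$. The table with these columns and the rows of $T_h$ therefore has curvature less than $\theta$. Its first row is $b$, and its second row has mass at most $h$.

*Step 3: reaching curvature exactly $\theta$.* Apply Steps 1 and 2 to $T^+$ after reflecting $Z$, and decrease $\rho$ if necessary. This gives a table with the same first row $b$, a second row of width $h$, and curvature greater than $\theta$. Let $\bar x<1$ be the larger of the two values of $x^*$, which do not depend on $h$. Take $h<\min(\varepsilon,1-\bar x)$ small enough for both constructions.

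A table with first row $b$ and a second row of width $h$ is specified by the interval $[x,x']$ of its first row and its lowest column boundary $z$, subject to
$$\mu([x,x']\times[z,1])\ge b_1+b_2 .$$
By full support, the other two column boundaries are unique and depend continuously on $(x,x',z)$. The constraint is preserved when $x$ and $z$ decrease and $x'$ increases. So both tables can be deformed continuously, within this family, into the one with $(x,x',z)=(0,\bar x,0)$. Some table on the resulting path has curvature $\theta$. It is a table of the SCM and hence belongs to $S$. $\square$

*Completion of the proof.* Let $I=\{\theta\in\mathbb R:L_\theta\subseteq S\}$.

*The set $I$ is closed.* Let $\theta_n\in I$ converge to $\theta$, and let $T\in L_\theta$. Varying $m_{11}$ with the row and column sums fixed exhibits $T$ as a limit of tables in $L_{\theta_n}$. So $T\in S$.

*The set $I$ is an interval.* Let $\theta_1<\theta<\theta_2$ with $\theta_1,\theta_2\in I$. Fix $b\in(0,1/4]^2$, and put $P_0=(0,0)$ and $P_2=(b_2,b_1)$. For any $\tau$, the $\tau$-line through $P_0$ and $P_2$ has slope
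$$\frac{dg}{dk}=\frac{\langle b_1\rangle_\tau}{\langle b_2\rangle_{-\tau}}$$
at $P_2$, and this decreases strictly in $\tau$. Take $P_1$ on the $\theta_1$-line between $P_0$ and $P_2$, and $P_3$ on the $\theta$-line beyond $P_2$.

As $P_1,P_3\to P_2$, the value $D_{\theta_2}(T(P_1,P_2,P_3))$ tends to the logarithm of the ratio of the two slopes, which is positive. Hence this table has curvature greater than $\theta_2$ when both points are close to $P_2$. Keep $P_3$ fixed and slide $P_1$ toward $P_0$. The curvature tends to $\theta<\theta_2$, so it equals $\theta_2$ at some position. There,
$$T(P_0,P_1,P_2)\in L_{\theta_1}\subseteq S,\qquad T(P_1,P_2,P_3)\in L_{\theta_2}\subseteq S.$$
Merging gives $T(P_0,P_2,P_3)\in S\cap L_\theta$. Since $P_3$ can be arbitrarily close to $P_2$, the value $\theta$ is reachable. By Lemma 2, $\theta\in I$.

*The two classes coincide.* Every SCM in $\mathrm{ICSM}(I)$ satisfies $S$, by the definition of $I$. Conversely, let an SCM of full support satisfy $S$, and let $J$ be the set of curvatures of its tables. If $J=\{\theta\}$, then $\theta$ is reachable with $\rho=1/4$, using the rows $[0,1/2]$ and $[1/2,1/2+h]$. Otherwise, Lemmas 2 and 3 give $(\inf J,\sup J)\subseteq I$. Since $I$ is closed, $J\subseteq I$ in both cases.

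Finally, $C_\theta$ has $\mathcal K\equiv\theta$. By Theorem 2, whose proof uses only Lemma 1, it belongs to $\mathrm{ICSM}(I)$ exactly when $\theta\in I$. So the class determines $I$. $\blacksquare$

### B.2 Proof of Theorem 2

By reflection, it suffices to treat a finite lower bound $\theta$.

*From tables to (2).* Divide $R$ into an $n\times n$ grid of equal rectangles, with masses $m_{ij}=O(n^{-2})$. Since $\log\langle m\rangle_{\pm\theta}=\log m\mp\theta m/2+O(m^2)$, the inequality $D_\theta\ge0$ for an adjacent block reads
$$\log\frac{m_{ij}\,m_{i+1,j+1}}{m_{i,j+1}\,m_{i+1,j}}\ge\frac\theta2\,(\text{mass of the block})+O(n^{-4}).$$
Sum over all blocks. The left side telescopes, and each interior cell occurs in four blocks. Hence
$$\log\frac{m_{11}m_{nn}}{m_{1n}m_{n1}}\ge2\theta\mu(R)+O(1/n).$$
Letting $n\to\infty$ gives (2).

*From (2) to tables.* By continuity, it suffices to consider boundaries inside $(0,1)$. Define $g(x)$ and $k(x)$ as in Step 1 of Lemma 3. They are of class $C^1$. The straightened curve has log slope
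$$\sigma=\log(g'/k')+\theta(g+k),$$
and by Lemma 1 we must show that $\sigma$ is nonincreasing.

Fix $x$ and $h>0$. Put $w(z)=\int_{z_2}^zc(x,v)\,dv$ and $\nu_h(z)=\int_x^{x+h}\int_{z_2}^zc$. Then $\nu_h=hw+o(h)$ uniformly on $[z_1,z_3]$. By (2),
$$\frac{c(x+h,z)}{c(x+h,z_2)}\ \le\ \frac{c(x,z)}{c(x,z_2)}\,e^{2\theta\nu_h(z)}\qquad\text{for }z<z_2,$$
and the reverse inequality holds for $z>z_2$. Integrate over the two columns, with $w$ as the variable, and divide:
$$\frac{g'(x+h)}{k'(x+h)}\le\frac{\int_{-g'(x)}^0e^{2\theta hw}\,dw}{\int_0^{k'(x)}e^{2\theta hw}\,dw}+o(h)=\frac{g'(x)}{k'(x)}\Big(1-\theta h\big(g'(x)+k'(x)\big)\Big)+o(h).$$
Thus $\sigma(x+h)\le\sigma(x)+o(h)$. A continuous function whose upper right Dini derivative is everywhere nonpositive is nonincreasing.

If $c\in C^2$, the middle term of (2) equals $2\int_R\mathcal K\,d\mu$. This gives the last assertion. $\blacksquare$

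### B.3 Proof of Theorem 3

*Necessity.* By Scheffé's lemma, the sections of $c$ depend continuously on their position in $L^1$. Hence $B(z)=\int_0^pc(x,z)\,dx$ is continuous, with values in $(0,1)$. Define
$$\alpha(t)=\frac{c(p,q(t))}{B(q(t))},\qquad\beta(t)=\frac{c(p,q(t))}{1-B(q(t))}.$$
Since $q'=1/c(p,q)$, Eq. (3) holds. The function $\ell(t)=C(p,q(t))$ has derivative $1/\alpha$ and increases from $0$ to $p$. This gives condition 1.

Suppose that $\theta=\theta_-$ is finite. Apply Lemma 1 to the transposes of the tables with rows $[0,p]$ and $[p,p+h]$. It shows that the curve
$$z\mapsto\Big(h^{-1}\big\langle\mu([p,p+h]\times[0,z])\big\rangle_\theta,\ \big\langle C(p,z)\big\rangle_{-\theta}\Big)$$
is concave. As $h\downarrow0$, its first coordinate tends to $q^{-1}(z)$. So $\langle\ell(t)\rangle_{-\theta}$ is concave in $t$, and its derivative $e^{\theta\ell}/\alpha$ is nonincreasing. For $s\downarrow0$, this yields
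$$\alpha(t+s)\ge\alpha(t)\,e^{\theta(\ell(t+s)-\ell(t))}=\alpha(t)+\theta s+o(s).$$
Hence $\alpha(t)-\theta_-t$ is nondecreasing.

If $\theta_+$ is finite, the same argument with convexity shows that $\alpha(t)-\theta_+t$ is nonincreasing. Reflecting $X$ exchanges $\alpha$ with $\beta$ and replaces $I$ by $-I$. This gives the condition on $-\beta$.

*Sufficiency.* Given $\alpha$ and $\beta$, let $(W,V)$ have the following density on $\mathbb R\times(0,1)$:
$$\phi(w,t)=\big(1+\alpha(t)\,w_-+\beta(t)\,w_+\big)^{-2},\qquad w_\pm=\max(\pm w,0).\tag{8}$$
Its integrals over $w<0$ and $w>0$ are $1/\alpha(t)$ and $1/\beta(t)$. So $\phi$ is a probability density, $\mathbb P(W\le0)=p$, and $V$ has CDF $q$. Both marginal densities are positive and continuous; for $W$ this follows from $0<\phi\le1$ by dominated convergence. The copula of $(W,V)$ is therefore regular.

Let $X$ be the rank of $W$, and let $Z=q(V)$. Since $\phi(0,t)=1$, the variable $V$ is uniform given $X=p$. So $Z$ has conditional quantile function $q$.

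It remains to check (2). The marginal densities cancel in the cross ratio, so we may use $\phi$. There is nothing to check if $I=\mathbb R$. Otherwise, $\alpha$ and $\beta$ are continuous and locally of bounded variation. For $0\le w<w'$, put
$$\omega(s)=\int_w^{w'}\phi(v,s)\,dv=\frac{w'-w}{(1+w\beta(s))(1+w'\beta(s))}.$$
For $t<t'$, the chain rule for Stieltjes integrals gives
$$\log\frac{\phi(w,t)\,\phi(w',t')}{\phi(w,t')\,\phi(w',t)}=-2\Big[\log\frac{1+w'\beta(s)}{1+w\beta(s)}\Big]_{s=t}^{s=t'}=2\int_t^{t'}\omega\,d(-\beta).$$
The rectangle has mass $\int_t^{t'}\omega\,ds$, so condition 2 implies (2). For $w<w'\le0$, the same calculation holds with $d\alpha$ in place of $d(-\beta)$. Both the mass and the log cross ratio are additive when a rectangle is cut at $w=0$. Hence (2) holds for all rectangles.

Theorem 2 and the two-dimensional construction of Section 3.1 finish the proof. $\blacksquare$

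### B.4 Proof of Corollary 1

For finite $\theta$, the function $1/\Lambda'_{\theta,m}$ is positive and affine on $[0,1]$, with slope $\theta$. Moreover, $\Lambda_{\theta,m}(t)$ is the logarithm of a power mean of $1$ and $e^m$. It is therefore continuous and increasing in $\theta\in[-\infty,\infty]$.

Let $\theta_-$ be finite and $\ell(t)=\int_0^tds/\alpha(s)$. The difference $\alpha-1/\Lambda'_{\theta_-,p}$ is nondecreasing. Hence $\ell'-\Lambda'_{\theta_-,p}$ changes sign at most once, from positive to negative. Its integral over $(0,1)$ is zero, so $\ell\ge\Lambda_{\theta_-,p}$. The same argument at the other endpoint and for $\beta$ gives
$$\Lambda_{\theta_-,p}(t)\le\int_0^t\frac{ds}\alpha\le\Lambda_{\theta_+,p}(t),\qquad\Lambda_{-\theta_+,1-p}(t)\le\int_0^t\frac{ds}\beta\le\Lambda_{-\theta_-,1-p}(t).$$
For infinite endpoints these inequalities are trivial. Adding them proves $\underline q\le q\le\overline q$.

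If one endpoint is finite, there is $\lambda>0$ with $\lambda t\le\underline q(t)\le\overline q(t)\le1-\lambda(1-t)$. Since $F_a^{-1}$ is integrable, both ends of (5) are then finite and lie in $(l_a,u_a)$.

For any $\theta,\theta'\in I$, Theorem 3 with affine $\alpha$ and $\beta$ shows that
$$q=\Lambda_{\theta,p}+\Lambda_{-\theta',1-p}$$
is attained. The corresponding mean is continuous in $(\theta,\theta')$ by dominated convergence. By monotone convergence, it tends to the ends of (5) as $(\theta,\theta')$ tends to $(\theta_-,\theta_+)$ and to $(\theta_+,\theta_-)$. This proves sharpness and the attainment of intermediate values. $\blacksquare$

**Sharpness among smooth models.** If $I$ is a point, the Frank copula is smooth. Otherwise, take $\theta,\theta'$ in the interior of $I$ and the affine $\alpha,\beta$ above. Let $\psi$ be smooth and convex, with $\psi(w)=w_+$ for $|w|\ge\varepsilon$. Replace (8) by $N^{-2}$, where $N=1+\alpha(\psi-w)+\beta\psi$.

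The curvature of $N^{-2}$ is $N_wN_t-NN_{wt}$. It equals $\theta$ or $\theta'$ for $|w|\ge\varepsilon$, and $(1-\psi')\theta+\psi'\theta'+O(\varepsilon)$ otherwise. Normalizing the mass multiplies it by $1+O(\varepsilon)$. So it lies in $I$ for small $\varepsilon$. As $\varepsilon\to0$, the conditional density of $Z$ at $X=p$ converges boundedly to that of (8), and the counterfactual means converge.

### B.5 Proof of Corollary 2

Cut the whole square at $(x,z)$. The curvature of the resulting table increases strictly with $C(x,z)$ and equals $\theta$ when $C(x,z)=C_\theta(x,z)$. This gives the bounds. The copulas $C_\theta$, $\theta\in I$, attain or approach them. By Hoeffding's covariance formula, the covariance of the outcomes is monotone in $C$ and converges along these copulas. $\blacksquare$

### B.6 Proof of Theorem 4

Necessity holds by definition. Call a positive matrix *admissible* if all its adjacent blocks have curvature at least $\theta$. We show that any row of an admissible matrix can be halved.

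Let the row have total mass $r$. Restrict the Frank copula $C_\theta$ to $[0,r]\times[0,1]$. Cut this strip at levels of $Z$ so that the pieces have the masses of the given row, and then cut it at $X=r/2$. This splits the row into two positive rows whose adjacent blocks all have curvature exactly $\theta$.

For each pair of adjacent columns, Lemma 1 shows that the new vertex lies on an edge of the old straightened polygon. The polygon stays concave, so the refined matrix is admissible. By transposition, columns can be halved as well.

Repeated halving gives consistent positive matrices on grids whose mesh tends to zero. Their cumulative sums extend by continuity to a copula of full support. Merging rows or columns preserves admissibility, so every table with boundaries on these grids has curvature at least $\theta$. By continuity, so does every table of the copula. $\blacksquare$

### B.7 Proof of Corollary 3

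The quantile function of $Y_a$ given $A=a'$ is $F_a^{-1}\circ\chi$, where $\chi(0)=0$, $\chi(1)=1$, and all difference quotients of $\chi$ lie in $[1/\Gamma,\Gamma]$. Hence
$$\max\{z/\Gamma,\ 1-\Gamma(1-z)\}\le\chi(z)\le\min\{\Gamma z,\ 1-(1-z)/\Gamma\},$$
and both envelopes are themselves admissible choices of $\chi$.

The counterfactual mean is $\int_0^1F_a^{-1}(\chi(q(t)))\,dt$, which is monotone in $\chi$ and in $q$. Within the group $A=a'$, the function $\chi$ and the copula can be chosen separately without changing the observed distribution. Applying Corollary 1 to the two envelopes gives validity and sharpness. $\blacksquare$
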